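# Targeted sequential designs with nearly minimax regret for efficient inference of the optimal mean reward in two nonparametric models

Claude

*Autonomous unpublished manuscript*

This article strengthens the central limit theorem of Chambaz, Zheng and van der Laan (2017) for the mean rewards under an optimal treatment rule (TR) and under its current estimate. Their design has regret linear in the sample size $n$, and their limit variance exceeds that of an oracle who knows the optimal TR. We remove both losses in two models with binary treatment and bounded, nondegenerate rewards.

In the first model, the blip function lies in a known class with uniform entropy $O(\epsilon^{-\rho})$ and has margin exponent $\gamma>\rho$. Our design has regret $O(\sqrt n\log^4n)$. The central limit theorem holds uniformly, exceptional laws included, with the oracle variance at nonexceptional laws. For some such classes, regret of order $\sqrt n$ is unavoidable, and root-$n$ inference is impossible if $\gamma<\rho$.

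In the second model, the covariates have a density on $[0,1]^d$ bounded above and below. The blip function has known Hölder smoothness $s>\max(1,d/2)$ and a regular zero set, transversal to the faces of the cube. We obtain the oracle variance with regret $O(n^{(s+d-1)/(3s+d-1)}\log^2n)$, and we prove that this exponent is minimax. When $s<d-1$, no design with that regret can learn a TR whose mean reward is within $O(n^{-1/2})$ of the optimum uniformly over the model. We estimate the shortfall by auditing randomly selected pieces of the decision boundary.

*Key words and phrases.* Bandits, margin assumption, multilevel Monte Carlo, optimal treatment rule, precision medicine, regret.

## 1. Introduction

A trial in precision medicine has two purposes. It should treat its own patients well, and it should tell us how much can be gained by tailoring treatment to baseline covariates. The first purpose is measured by the *regret*, the expected total reward lost by not following the optimal TR. The second is measured by the width of a confidence interval for the mean reward $\psi_0$ under that TR.

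Chambaz, Zheng and van der Laan [8] pursue both. Their main result, Theorem 4.2, is a central limit theorem for the mean reward under the current estimate of the optimal TR. A rate condition transfers it to $\psi_0$ in their Proposition 5.2. The law must be nonexceptional, meaning that the two treatments almost surely have different conditional mean rewards. Their design keeps both treatment probabilities bounded away from zero. Its regret is therefore linear, and its limit variance exceeds the oracle variance that serves as a benchmark in their simulations.

For independent observations, exceptional laws are handled in [18, 22, 26], and regular decision boundaries are studied in [9]. These works either evaluate an estimated TR whose mean reward is within $o(n^{-1/2})$ of $\psi_0$, or impose a regression rate that plays the same role. For adaptively collected data, [5, 14] treat fixed TRs and [21] treats the optimal TR in a linear model. Most recently, [25] treats the improvement brought by the best TR of a VC-class, allowing ties and decaying exploration, without a margin assumption. None of these results combines inference on $\psi_0$ with minimax regret in a nonparametric model. For treatment contrasts, low regret and precise inference are known to conflict [23].

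On the bandit side, minimax regret under smoothness and margin assumptions is studied in [15, 20]. There, the mean reward of *each* treatment is smooth. Like [8], and like [13] in the linear case, we restrict only their difference, the blip function. This changes the minimax regret, because the blip function must then be learned where both treatments are in use.

We show that the two purposes are compatible, up to logarithmic factors in the regret, in two models. The first is phrased in terms of uniform entropy and margin exponents $\rho<\gamma$, and allows exceptional laws. The second assumes an $s$-smooth blip function with a regular zero set, a covariate density bounded above and below, and $s>\max(1,d/2)$. The designs and the estimator differ from those of [8]. Section 4.3 compares the assumptions.

The second model contains the main difficulty. When $s<d-1$, learning a TR that is within $O(n^{-1/2})$ of optimal costs polynomially more than the minimax regret. We therefore use a less accurate TR and estimate how much it loses. To do so, we learn better and better TRs on random pieces of the decision boundary, and weight each improvement by its inverse selection probability. This *audit* adds only $O(\sqrt n)$ to the regret.

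Several ingredients are borrowed. Successive elimination comes from the bandit literature [15, 20]. The audit combines Horvitz–Thompson weighting with the telescoping of multilevel Monte Carlo [12]. The idea of estimating an optimal error by learning only at random locations appears in active learning [3, 6]. The lower bounds use Assouad's method [24] and moment matching [16].

*Organization.* Section 2 describes the designs and the estimator. Section 3 states the assumptions and what the designs learn. Section 4 gives the central limit theorem and the lower bounds, Section 5 the confidence intervals, and Section 6 a discussion. Proofs are in Appendix A and technical lemmas in Appendix B.

## 2. Targeting the optimal mean reward

### 2.1. Statistical setting

Patient $i$ has covariates $W_i\in\mathcal W$, drawn from a law $P$ independently of the past. She receives a treatment $A_i\in\{0,1\}$ drawn from $g_i(\cdot|W_i)$. Her reward $Y_i\in[0,1]$ is drawn from a fixed conditional law given $(A_i,W_i)$, with mean $Q_{Y,0}(A_i,W_i)$. A *design* specifies each $g_i$ from past observations and, possibly, auxiliary random numbers. We write $Q_0$ for the pair of unknown laws and $Pf\equiv\int f\,dP$.

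The blip function is $q_0\equiv Q_{Y,0}(1,\cdot)-Q_{Y,0}(0,\cdot)$, and the optimal TR is $r_0\equiv\mathbf 1\{q_0\ge0\}$. The law is *exceptional* if $P(q_0=0)>0$. A TR $r:\mathcal W\to\{0,1\}$ has mean reward $\psi_{r,0}\equiv E\,Q_{Y,0}(r(W),W)$, and $\psi_0\equiv\psi_{r_0,0}$. The *shortfall* of $r$ and the *regret* of the design are
$$
\Delta(r)\equiv\psi_0-\psi_{r,0}=P\big(|q_0|\mathbf 1\{r\ne r_0\}\big),\qquad
\mathscr R_n\equiv E\sum_{i=1}^n|q_0(W_i)|\mathbf 1\{A_i\ne r_0(W_i)\}.
$$

Let $\Sigma_*$ be the variance of $Y$ when $A=r_0(W)$. Under independent sampling with a stochastic TR $g$, the efficient influence curve of $\psi_0$ at a nonexceptional law has variance [18]
$$
\operatorname{Var}Q_{Y,0}(r_0(W),W)+E\,\frac{\operatorname{Var}(Y|A=r_0(W),W)}{g(r_0(W)|W)}.
$$
The minimum over $g$ is $\Sigma_*$. We call it the *oracle variance*, and "efficient" refers to it.

We realize the trial from i.i.d. vectors $(W_i,Y_i(0),Y_i(1),\tilde A_i)$, where $Y_i=Y_i(A_i)$ and $\tilde A_i$ is an independent fair coin. To *randomize* patient $i$ is to set $A_i=\tilde A_i$. The variable
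$$
\Gamma_i\equiv(2\tilde A_i-1)\big(2Y_i(\tilde A_i)-1\big)\in[-1,1]
$$
is defined for all patients and observed for the randomized ones. It satisfies $E(\Gamma_i|W_i)=q_0(W_i)$.

### 2.2. Sequential sampling and inference

Epoch $k\ge0$ consists of the patients $T\le i<2T$, where $T\equiv2^k$. Put $\lambda\equiv\log T$. The epoch opens with a *learning phase* of deterministic length at most $T/\lambda$, which uses only its own patients. This phase returns a TR $r^{(k)}$ and an estimate $\Delta^{(k)}\in[0,1]$ of its shortfall. The remaining patients of the epoch, called *evaluation patients*, are treated according to $r^{(k)}$.

The prescriptions below are well defined, and respect the length constraint, once $T$ exceeds a constant depending only on $\rho$, or on $(s,d)$. Earlier epochs have an empty learning phase, with $r^{(k)}\equiv1$ and $\Delta^{(k)}\equiv0$.

*The estimator.* Let $I_n$ be the set of evaluation patients among the first $n$, and let $k(i)$ be the epoch of patient $i$. Define $\psi_n$ and $\Sigma_n$ as the empirical mean and variance of
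$$
X_i\equiv Y_i+\Delta^{(k(i))},\qquad i\in I_n.
$$
Let $r_n$ and $\Delta_n$ be the outputs of the last learning phase completed by time $n$.

*Elimination.* A learning phase begins with stages $j=0,\dots,J$, of sizes $m_j$ and with thresholds $b_j\equiv2^{-j}b_0$. Set $S_0\equiv\mathcal W$. In stage $j$, the patients with covariates in $S_j$ are randomized. They yield an estimator $f_j$ of $q_0$ on $S_j$, and we set
$$
S_{j+1}\equiv\{w\in S_j:|f_j(w)|\le b_j\}.
$$
Any other patient of stage $j$ has $W\in S_{j'}\setminus S_{j'+1}$ for one $j'<j$, and receives $\mathbf 1\{f_{j'}(W)\ge0\}$. The output $r\equiv r^{(k)}$ follows this prescription outside $S_J$ and equals $\mathbf 1\{f_J\ge0\}$ on $S_J$.

### 2.3. Design I: a general working model

Let $\mathcal F$ be a class of measurable functions from $\mathcal W$ to $[-1,1]$. We assume it separable: each member is a pointwise limit of members of a countable subclass $\mathcal F'$. Given $\rho>0$, set
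$$
b_0\equiv1,\qquad m_j\equiv\big\lceil2^{j(1+\rho)}\sqrt T\lambda^4\big\rceil,\qquad \Delta^{(k)}\equiv0,
$$
and let $J$ be the largest integer with $2^{J(1+\rho)}\le\sqrt T/\lambda^6$.

The estimator $f_j$ is the winner of a tournament in the style of [10]. Put $\epsilon\equiv b_j/9$. Let $\mathcal N\subset\mathcal F'$ be a smallest $\epsilon$-net of $\mathcal F$ for the maximum norm over the covariates of the stage. For $f,f'\in\mathcal N$, let $I(f,f')$ be the set of patients of the stage with $W_i\in S_j$ and $|f-f'|(W_i)>6\epsilon$. Define
$$
\mathsf t(f,f')\equiv\sum_{i\in I(f,f')}\Big[\operatorname{sign}(f'-f)(W_i)\,\big(\Gamma_i-f(W_i)\big)-2\epsilon\Big].
$$
Then $f_j$ minimizes $\max_{f'\in\mathcal N}\mathsf t(f,f')$ over $f\in\mathcal N$. Ties are broken by fixed enumerations.

### 2.4. Design II: a smooth blip function

Here $\mathcal W=[0,1]^d$, $D\equiv d-1$, and $s>1$ is given. Distances refer to the maximum norm. The $\eta$-*cells* partition $\mathcal W$ along the grid of mesh $\eta$. For such a cell $B$, let $B^+$ be the set of points of $\mathcal W$ within distance $\eta$ of $B$.

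The *local fit* on a set $S$, with bandwidth $\eta$, is computed from a batch of patients as follows. On $B\cap S$, it is the least squares polynomial of degree less than $s$ for the pairs $(W_i,\Gamma_i)$ with $W_i\in B^+\cap S$. It is zero if that polynomial is not unique. Its value at $w$ involves only patients within distance $2\eta$ of $w$.

*Tuning the elimination.* Set
$$
h\equiv(\lambda^3/T)^{1/(3s+D)},\qquad b_J\equiv\lambda h^s,
$$
and let $J$ be the largest integer for which $b_0=2^J\lambda h^s\le\lambda^{-2s/(s-1)}$. The estimator $f_j$ is the local fit on $S_j$ with bandwidth $\eta_j\equiv(b_j/\lambda)^{1/s}$, and $m_j\equiv\lceil\lambda\eta_j^{-(3s+D)}\rceil$. In particular, $\eta_J=h$ and $m\equiv m_J=\lceil T/\lambda^2\rceil$.

*The audit.* Define the target accuracy
$$
\delta\equiv\max\big\{T^{-1/2}\lambda^{-2},\ (\lambda^6/T)^{2s/(2s+d)}\big\}.
$$
Let $h_l\equiv2^{-l}h$, let $l^*$ be the smallest integer $l\ge0$ with $h_l^{2s}\le\delta$, and write $h_*\equiv h_{l^*}$. If $l^*=0$, the phase ends with $\Delta^{(k)}\equiv0$. Otherwise set, for $1\le l\le l^*$,
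$$
j(l)\equiv J-\lceil l(2s+D)\rceil,\qquad \tau_l\equiv h_*^2/h_l,\qquad \pi_l\equiv h_l^{4s+D}/\delta^2 .
$$

At each level $l$, select each $h_l$-cell independently with probability $\pi_l$. Let $Z_l(w)$ indicate that the cell containing $w$ is selected. The *audit region* is the union over $l$ of the points of $S_{j(l)}$ lying within distance $4h_l$ of a cell selected at level $l$.

Enroll three more batches of $m$ patients. In the first two, randomize the patients who fall in the audit region. Treat all others according to $r$. Define:

- $\bar r_0\equiv r$;
- $\bar r_l$, equal to $r$ outside $S_J$ and to $\mathbf 1\{\bar f_l\ge0\}$ on $S_J$, where $\bar f_l$ is the local fit on $S_{j(l)}$ with bandwidth $h_l$ from the first batch;
- $\tilde f_l$, the local fit on $S_{j(l)}$ with bandwidth $\tau_l$ from the second batch.

Let $P_m$ be the empirical law of the covariates of the third batch. Then $\Delta^{(k)}$ is the projection on $[0,1]$ of
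$$
\sum_{l=1}^{l^*}P_m\Big[\frac{Z_l}{\pi_l}\,(\bar r_l-\bar r_{l-1})\,\tilde f_l\Big].\tag{2.1}
$$
The fits are defined from all the $\Gamma_i$, observed or not. Where $Z_l=1$, however, the functions $\bar r_l$, $\bar r_{l-1}$ and $\tilde f_l$ involve only those audit patients who lie in the audit region. Hence (2.1) can be computed from the data.

## 3. Convergence

Fix $L\ge1$. Our assumptions are as follows.

**A1.** $E\min_a\operatorname{Var}(Y|A=a,W)\ge1/L$.

*Entropy and margin, for Design I.*

**A2.** $q_0\in\mathcal F$, and the covering numbers satisfy $\log N(\epsilon,\mathcal F,L^2(\mu))\le L\epsilon^{-\rho}$ for every probability measure $\mu$ and $0<\epsilon\le1$.

**A3.** $P(0<|q_0|\le t)\le Lt^\gamma$ for all $t>0$.

*Smoothness and regular boundary, for Design II.*

**A4.** $P$ has a density between $1/L$ and $L$ on $[0,1]^d$. The partial derivatives of $q_0$ of order less than $s$ are bounded by $L$. Those of order $\lceil s\rceil-1$ are Hölder with exponent $s+1-\lceil s\rceil$ and constant $L$.

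**A5.** $|q_0(w)|+\sum_{\iota=1}^dw_\iota(1-w_\iota)|\partial_\iota q_0(w)|\ge1/L$ for all $w$.

The positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on $(\rho,\gamma,L)$ or on $(s,d,L)$.

**Proposition 3.1.** *Use Design I, and suppose that A2 and A3 hold with $\rho<\gamma$. For $k\ge1$, the regret of epoch $k$ is at most $C\sqrt T\lambda^4$, and $E\Delta(r^{(k)})\le C/(\sqrt T\lambda)$.*

For the second design, set
$$
\kappa\equiv\frac{s+D}{3s+D}=\frac{s+d-1}{3s+d-1}.
$$

**Proposition 3.2.** *Use Design II, and suppose that A4 and A5 hold with $s>1$. For $k\ge1$, the regret of epoch $k$ is at most $CT^\kappa\lambda^2$, and*
$$
E\Delta(r^{(k)})\le CT^{\kappa-1}\lambda^2,\qquad E\big|\Delta^{(k)}-\Delta(r^{(k)})\big|\le C\lambda\delta .
$$

## 4. Asymptotia

### 4.1. Central limit theorem

Let $\Phi$ be the standard normal distribution function. A studentized statistic is set to zero if $\Sigma_n=0$.

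**Theorem 4.1.** *Suppose that A1 holds, together with one of the following:*

(I) *Design I is used, A2 and A3 hold, and $\rho<\gamma$;*

(II) *Design II is used, A4 and A5 hold, and $s>\max(1,d/2)$.*

*Then, for all $n\ge2$,*
$$
\sup_x\Big|\Pr\Big(\sqrt{n/\Sigma_n}\,(\psi_n-\psi_0)\le x\Big)-\Phi(x)\Big|\le\frac C{\log n}.\tag{4.1}
$$
*The same bound holds with $(\psi_n-\Delta_n)-\psi_{r_n,0}$ in place of $\psi_n-\psi_0$. The regret satisfies*
$$
\mathscr R_n\le C\sqrt n\log^4n\ \text{ in case (I)},\qquad \mathscr R_n\le Cn^\kappa\log^2n\ \text{ in case (II)}.
$$
*If $Q_0$ is nonexceptional, as it always is in case (II), then $\Sigma_n\to\Sigma_*$ in probability.*

*If Design II is used under A4 and A5 with $1<s\le d/2$, its regret bound still holds, and $E|\psi_n-\psi_0|\le Cn^{-2s/(2s+d)}\log^4n$.*

### 4.2. Lower bounds

The next two results apply to every design, even one that depends on $n$.

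**Theorem 4.2.** *Let $s>1$ and $L\ge10$. Take suprema over the laws satisfying A1, A4 and A5, and let $R_n\equiv\sup\mathscr R_n$.*

(i) $R_n\ge cn^\kappa$.

(ii) *Every TR $\hat r$ computed from the first $n$ observations satisfies $\sup E\Delta(\hat r)\ge c\,(nR_n)^{-s/(2s+D)}$.*

(iii) *If $s\le d/2$ and $u>2s/(2s+d)$, then every estimator $\hat\psi_n$ satisfies*
$$
\liminf_n\ \sup\ \Pr\big(|\hat\psi_n-\psi_0|>n^{-u}\big)\ge1/2.\tag{4.2}
$$

Thus, for every $s>1$, Design II has the best regret exponent. When $s\le d/2$, it also has the best estimation exponent available to any design.

Part (ii) explains the audit. It is a trade-off between cumulative and simple regret, of the kind studied without covariates in [7]. A shortfall $O(n^{-1/2})$ forces $R_n$ to be of order at least $n^{(d-1)/(2s)}$, which is polynomially larger than $n^\kappa$ exactly when $s<d-1$. For instance, take $d=10$ and $s=6$. Learning such a TR costs regret $n^{3/4}$, whereas Theorem 4.1 gives efficient inference with regret $O(n^{5/9}\log^2n)$.

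**Theorem 4.3.** *Let $\rho,\gamma>0$ and let $L$ be large enough. There is a class $\mathcal F$ satisfying the entropy bound in A2 for which the following hold, with suprema over the laws satisfying A1–A3.*

(i) $\sup\mathscr R_n\ge c\sqrt n$ *for large $n$.*

(ii) *Inequality (4.2) holds for every estimator and every $u>(1+\gamma)/(2+\gamma+\rho)$. In particular, uniform root-$n$ inference is impossible if $\rho>\gamma$.*

### 4.3. Commenting on the assumptions

Assumption A3 is the margin assumption of [8], and it allows $P(q_0=0)>0$. Unlike the entropy conditions of [8], A2 concerns neither the main effect of the covariates nor the class of TRs $\mathbf 1\{f\ge0\}$. It allows divergent entropy integrals when $\gamma>2$.

To compare rate conditions, take $\rho<2$ and the usual regression rate $n^{-1/(2+\rho)}$. Proposition 5.2 of [8] then requires $\rho<2(\gamma-1)/(\gamma+3)$, which is impossible in the common case $\gamma=1$. The sharper $L^2$ inequality in [17] requires $\rho<2\gamma/(2+\gamma)$. Our condition $\rho<\gamma$ matches the classification rate obtained in [2] from independent data under sup-norm entropy. Theorem 4.1 reaches it under uniform entropy and with nearly $\sqrt n$ regret.

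Our assumptions do not all follow from those of Theorem 4.2 in [8]. That theorem concerns $\psi_{r_n,0}$ alone, and it restricts the class of TRs instead of relating $\rho$ to $\gamma$.

Assumption A5 says that the zero set of $q_0$ is a regular hypersurface meeting the faces of the cube transversally. By Lemma B.2, it implies nonexceptionality and a margin exponent $\gamma=1$. If both mean rewards were $s$-smooth, the regret exponent of [15] would be $d/(2s+d)$, which is below $1/2$ as soon as $s>d/2$. The laws used to prove Theorem 4.2(i)–(ii) have uniform covariates and Lipschitz mean rewards, so those two restrictions do not lower the exponent $\kappa$.

## 5. Confidence regions

Let $\alpha\in(0,1)$, let $z$ be the $(1-\alpha/2)$-quantile of $\Phi$, and put $\varrho_n\equiv z\sqrt{\Sigma_n/n}$. The following is immediate from Theorem 4.1.

**Proposition 5.1.** *Under A1 and either (I) or (II), each of the events*
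$$
\psi_0\in[\psi_n\pm\varrho_n],\qquad \psi_{r_n,0}\in[\psi_n-\Delta_n\pm\varrho_n]
$$
*has probability within $C/\log n$ of $1-\alpha$.*

The constant does not depend on $Q_0$, so coverage is asymptotically uniform over each model. The first interval also yields one for $n^{-1}\sum_{i\le n}Y_i-\psi_0$, which compares the rewards actually received with the optimal mean reward.

## 6. Discussion

In both models, efficient inference on $\psi_0$ at nonexceptional laws is compatible with nearly minimax regret. For Design I, optimality refers to the worst class with a given entropy exponent, and a particular class may allow less regret. We do not settle root-$n$ inference at the boundaries $\rho=\gamma$ and $s=d/2$.

The designs require $(\mathcal F,\rho)$ or $s$, but not $\gamma$ or $L$. They were chosen to keep the proofs short. They restart learning in every epoch, their logarithmic factors are generous, and the tournament need not be computationally tractable. We make no claim about moderate sample sizes.

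## Appendix A: Proofs

In the proofs of the upper bounds we may take $T$ and $n$ large, since the remaining cases are absorbed in $C$.

### A.1. Proof of Proposition 3.1

The learning phase has length $\sum_jm_j\le CT/\lambda^2$. Let $\mathcal E_j\equiv S_j\cap\{|f_j-q_0|>b_j\}$ and $\mathcal E\equiv\bigcup_{j\le J}\mathcal E_j$. Lemma B.1, applied conditionally on the earlier stages, gives
$$
E\,P(\mathcal E_j)\le\frac{Cb_j^{-2-\rho}\lambda^2}{m_j}\le\frac C{b_j\sqrt T\lambda^2}.
$$

If $w\in S_j$ belongs to no $\mathcal E_{j'}$ with $j'<j$, then $|q_0(w)|\le4b_j$. This is trivial for $j=0$. For $j\ge1$, both $|f_{j-1}(w)|$ and $|f_{j-1}-q_0|(w)$ are at most $b_{j-1}=2b_j$. Classifying the points of $\mathcal E$ by the first $\mathcal E_j$ that contains them, and using $J\le C\lambda$, we obtain
$$
E\,P(|q_0|\mathbf 1_{\mathcal E})\le4\sum_jb_j\,E\,P(\mathcal E_j)\le C/(\sqrt T\lambda).
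$$

Outside $\mathcal E$, the treatment fixed on $S_{j'}\setminus S_{j'+1}$ is optimal, because $|f_{j'}|>b_{j'}\ge|f_{j'}-q_0|$ there. Moreover, A3 gives $P(|q_0|\mathbf 1\{|q_0|\le t\})\le Lt^{1+\gamma}$. Hence a patient of stage $j$ has expected regret at most
$$
C/(\sqrt T\lambda)+Cb_j^{1+\gamma},
$$
and the same expression with $j=J$ bounds $E\Delta(r)$.

Since $\gamma>\rho$, we have $b_J^{1+\gamma}\le C(\lambda^6/\sqrt T)^{(1+\gamma)/(1+\rho)}\le C/(\sqrt T\lambda)$. This proves the bound on the shortfall. The regret of the epoch is at most
$$
C\sqrt T+C\sqrt T\lambda^4\sum_j2^{-j(\gamma-\rho)}\le C\sqrt T\lambda^4.\qquad\square
$$

### A.2. Proof of Proposition 3.2

*Step 1: elimination.* We have $\lambda\eta_j^s=b_j$ and $m_jb_j\eta_j^{2s+D}\ge\lambda^2$. Also $b_j/\eta_j=b_j^{1-1/s}\lambda^{1/s}\le1/\lambda$, by the choice of $b_0$.

We claim that, outside an event of probability at most $C\lambda T^{-2}$,
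$$
\sup_{S_j}|f_j-q_0|\le C\eta_j^s\le b_j/2\quad(0\le j\le J),\tag{A.1}
$$
$$
\{|q_0|\le b_j\}\subset S_j\subset\{|q_0|\le4b_j\}\quad(1\le j\le J).\tag{A.2}
$$
Indeed, Lemma B.3 gives (A.1) for $j=0$. For $j\ge1$ it gives (A.1) conditionally on a past satisfying (A.2). Finally, (A.1) and the inclusion $\{|q_0|\le b_j\}\subset S_j$ imply (A.2) for $j+1$.

On this event, every treatment fixed by elimination is optimal, and $r=r_0$ outside $\{|q_0|\le Ch^s\}$. By Lemma B.2, $\Delta(r)\le Ch^{2s}$, and a patient of stage $j\ge1$ has expected regret at most $Cb_j^2$, apart from the failure event. Now
$$
m_0\le\lambda^C,\qquad m_jb_j^2\le C2^{j-J}Th^{2s}+1,\qquad Th^{2s}\le\lambda^2T^\kappa .
$$
This gives the bound on $E\Delta(r)$, and the bound on the regret apart from the randomizations of the audit. The length of the phase is at most $\sum_jm_j+3m\le CT/\lambda^2$.

If $l^*=0$, then $h^{2s}\le\delta$ and we are done. Assume from now on that $l^*\ge1$. Then $h^{2s}>T^{-1/2}\lambda^{-2}$, which for large $T$ forces $D\ge s$, that is, $\kappa\ge1/2$.

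*Step 2: the audit parameters.* Write $a_l\equiv h_l^s$ and $\xi_l\equiv2^{J-j(l)}b_J$. By construction,
$$
\lambda^2\le m\xi_la_l^2h_l^D\le4\lambda^2,\qquad 4^{-s}\delta<h_*^{2s}=a_l\tau_l^s\le\delta,\qquad\tau_l\le h_l.\tag{A.3}
$$
In particular $h_*^{2s+d}\ge c\lambda^6/T$. Hence $\xi_l/\tau_l\le4\lambda^2/(mh_*^{2s+d})\le C\lambda^{-2}$, and so
$$
\lambda\tau_l^s\le\lambda h_l^s\le\xi_l\le\tau_l/\lambda\le h_l/\lambda.\tag{A.4}
$$
It follows that $j(l)\ge1$ and $\xi_l=b_{j(l)}$. Also $\pi_l\le\lambda^7h^s\le1$. Since $D\ge s$ and $h_*\ge T^{-1/(2s+D)}$,
$$
ma_l\tau_l^D=mh_l^{s-D}h_*^{2D}\ge mh^{s-D}h_*^{2D}\ge\lambda^{-5}T^{\frac{4s}{2s+D}-\frac{4s}{3s+D}}\ge\lambda^2.\tag{A.5}
$$

*Step 3: the cost of the audit.* A given point is within $4h_l$ of a cell selected at level $l$ with probability at most $C\pi_l$. By (A.2), Lemma B.2 and (A.3), the randomizations of the audit therefore add expected regret at most
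$$
C\sum_lm\pi_l\xi_l^2\le C\sum_l\frac{\lambda^4}{m\delta^2h_l^D}\le\frac{C\lambda^6}T\,\delta^{-2-D/(2s)}.
$$
Factor the last power as $\delta^{-1}\delta^{-(2s+d)/(2s)}\delta^{1/(2s)}$. By the definition of $\delta$, the first two factors are at most $\sqrt T\lambda^2$ and $T/\lambda^6$. The cost is thus at most $C\lambda^2\sqrt T\delta^{1/(2s)}\le C\sqrt T\le CT^\kappa$.

*Step 4: the accuracy of the audit.* By (A.2)–(A.5), Lemma B.3(ii) applies to every $\bar f_l$, and Lemma B.3(i) to every $\tilde f_l$.

Condition on the elimination stages, on all pairs $(W_i,\Gamma_i)$ of the first batch, and on the covariates of the second batch. Outside an event of probability at most $C\lambda T^{-2}$, (A.1), (A.2) and the conclusions of these lemmas hold. The selections $Z_l$, the remaining noise of the second batch, and the covariates of the third batch are conditionally independent.

We have $\bar r_l=r_0$ outside $\{|q_0|\le Ca_l\}$. Hence
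$$
\Delta(r)=\sum_{l=1}^{l^*}V_l+\Delta(\bar r_{l^*}),\qquad V_l\equiv P\big[q_0(\bar r_l-\bar r_{l-1})\big],\qquad\Delta(\bar r_{l^*})\le C\delta .
$$

Fix $l$. Put $G\equiv\{\bar r_l\ne\bar r_{l-1}\}$, a subset of $S_J\cap\{|q_0|\le Ca_l\}$, and $\omega\equiv\pi_l^{-1}Z_l(\bar r_l-\bar r_{l-1})$. Then
$$
E|\omega(w)|\le\mathbf 1_G(w),\qquad E|\omega(w)\omega(w')|\le\pi_l^{-1}\mathbf 1_G(w)\mathbf 1_G(w').
$$
Write $\tilde f_l=q_0+\beta+\zeta$ as in Lemma B.3. Here $|\beta|\le C\tau_l^s$ and, by (A.3),
$$
E\zeta(w)^2\le C\sigma^2,\qquad\sigma^2\equiv a_l^2(h_l/\tau_l)^D\ge a_l^2 .
$$
The error of the $l$th term of (2.1) is
$$
\big[P(\omega q_0)-V_l\big]+P(\omega\beta)+P(\omega\zeta)+(P_m-P)(\omega\tilde f_l).
$$
We bound the four terms using Lemma B.2 and the identity $a_l^4h_l^D/\pi_l=\delta^2$.

1. Let $V_B$ be the contribution of the $h_l$-cell $B$ to $V_l$. Then $|V_B|\le Ca_l^2h_l^D$ and $\sum_B|V_B|\le Ca_l^2$. The first term is centered, with variance at most $\pi_l^{-1}\sum_BV_B^2\le C\delta^2$.

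2. The second term has mean absolute value at most $Ca_l\tau_l^s\le C\delta$.

3. The variables $\zeta(w)$ and $\zeta(w')$ are uncorrelated when $|w-w'|>4\tau_l$. The remaining pairs in $G^2$ have probability at most $Ca_l^2\tau_l^D$. The third term thus has second moment at most $C\sigma^2a_l^2\tau_l^D/\pi_l=C\delta^2$.

4. On $G$ we have $E\tilde f_l(w)^2\le C\sigma^2$. By (A.5), the fourth term has second moment at most
$$
\frac{Ca_l\sigma^2}{m\pi_l}=\frac{C\delta^2}{ma_l\tau_l^D}\le C\delta^2 .
$$

Summing over $l\le l^*\le C\lambda$ gives a mean absolute error of at most $C\lambda\delta$. Projection on $[0,1]$ does not increase the error, and it bounds the error by one on the excluded event. $\square$

### A.3. Proof of Theorem 4.1

The regret bounds follow by summing Propositions 3.1 and 3.2 over $k\le\log_2n$.

The set $I_n$ is deterministic, and $N_n\equiv|I_n|\ge n(1-C/\log n)$. Let $\mathcal L$ be the $\sigma$-field generated by all the learning phases. These never use evaluation patients. Given $\mathcal L$, the variables $X_i\in[0,2]$, $i\in I_n$, are therefore independent. Their conditional means are $\psi_0+e_{k(i)}$, where
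$$
e_k\equiv\Delta^{(k)}-\Delta(r^{(k)}).
$$
Their conditional variances are $v(r^{(k(i))})$, where $v(r)$ is the variance of $Y$ under the TR $r$. Let $\bar v_n$ be the average of these variances. By A1, $\bar v_n\ge1/L$.

In cases (I) and (II), the propositions give $E|e_k|\le C2^{-k/2}/(k+1)$. Thus
$$
E\,\frac1{N_n}\sum_{i\in I_n}|e_{k(i)}|\le\frac C{\sqrt n\log n}.\tag{A.6}
$$
Consequently, $U_n\equiv\sqrt{N_n/\bar v_n}\,(\psi_n-\psi_0)$ is a conditionally standardized sum of independent bounded variables, plus an $\mathcal L$-measurable shift with mean absolute value at most $C/\log n$. The Berry–Esseen theorem, applied given $\mathcal L$, and the Lipschitz continuity of $\Phi$ yield
$$
\sup_x|\Pr(U_n\le x)-\Phi(x)|\le C/\log n .
$$

Next, $\Sigma_n=N_n^{-1}\sum_{i\in I_n}(X_i-\psi_0)^2-(\psi_n-\psi_0)^2$. Conditional independence and (A.6) give $E|\Sigma_n-\bar v_n|\le C/\sqrt n$. By Markov's inequality, the factor $\sqrt{n\bar v_n/(N_n\Sigma_n)}$ is within $C/\log n$ of one, outside an event of probability at most $C\log n/\sqrt n$. Since $\sup_x|\Phi((1+t)x)-\Phi(x)|\le C|t|$ for $|t|\le1/2$, (4.1) follows.

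If $r_n=r^{(k)}$, then $2^k\ge n/4$ and $(\psi_n-\Delta_n)-\psi_{r_n,0}=\psi_n-\psi_0-e_k$. This only adds an $\mathcal L$-measurable shift of the same order, so the second bound holds too.

Suppose that $Q_0$ is nonexceptional. For every TR $r$ and $t>0$,
$$
|v(r)-\Sigma_*|\le3P(r\ne r_0)\le3P(|q_0|\le t)+3\Delta(r)/t .
$$
As $E\Delta(r^{(k)})\to0$, we get $E|\bar v_n-\Sigma_*|\to0$. Hence $\Sigma_n\to\Sigma_*$ in probability.

Finally, if $1<s\le d/2$, Proposition 3.2 gives $E|e_k|\le C\lambda^4T^{-2s/(2s+d)}$. Averaging as in (A.6) and adding the $O(n^{-1/2})$ sampling error proves the last claim. $\square$

### A.4. Proof of Theorem 4.2

Write $x\equiv w_1-1/2$ and $y\equiv(w_2,\dots,w_d)$. Fix smooth $[0,1]$-valued functions $\phi_1$ on $\mathbb R$ and $\phi_2$ on $\mathbb R^D$. They equal one within distance $1/4$ of the origin and have support in the open ball of radius $1/2$. If $D=0$, take $\phi_2\equiv1$.

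In this proof, $1/h$ is an integer to be chosen. Let $y_1,\dots,y_M$ be the centers of the $M=h^{-D}$ grid cubes of $[0,1]^D$. For $\theta\in[-1,1]^M$ and $a\equiv c_0h^s$, set
$$
u_\theta(w)\equiv a\sum_k\theta_k\,\phi_1(x/h)\,\phi_2\big((y-y_k)/h\big),\qquad q_\theta\equiv(x+u_\theta)/2 .
$$
The $k$th bump is supported in a cube $B_k$ of side $h$, and these cubes are disjoint. The Hölder norm of $u_\theta$ is at most $Cc_0$. For the function $x/2$, the left side of A5 is at least $1/8$. We can therefore fix $c_0\le1/16$ so that every $q_\theta$ satisfies A5 and the smoothness condition in A4. All rewards below are Bernoulli with means in $[1/8,7/8]$, so A1 holds.

*Parts (i) and (ii).* Take $P$ uniform and $\theta\in\{\pm1\}^M$. Let $\chi(x)$ equal one for $x\le-a$ and zero for $x\ge a$, and be linear in between. The mean rewards are
$$
Q_\theta(1,w)\equiv\tfrac12\big(1+x+\chi(x)u_\theta(w)\big),\qquad Q_\theta(0,w)\equiv\tfrac12\big(1-(1-\chi(x))u_\theta(w)\big).
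$$
Their difference is $q_\theta$.

Call patient $i$ *informative* if $|x_i|\le a$ or $A_i\ne\mathbf 1\{x_i\ge0\}$. The conditional law of her reward depends on $\theta_k$ only if she is informative and $W_i\in B_k$. Put $\xi\equiv2a+\sqrt{R_n/n}$. An informative patient with $|x_i|>\xi$ incurs regret at least $\xi/4$. Under every $\theta$, the expected number of informative patients is thus at most
$$
2n\xi+4R_n/\xi\le4na+6\sqrt{nR_n}.
$$

Choose $1/h\equiv\lceil\max\{n^{1/(3s+D)},(nR_n)^{1/(4s+2D)}\}\rceil$. Let $\theta^k$ be $\theta$ with its $k$th sign changed, and let $\Pr_\theta$ be the law of the trial up to time $n$, auxiliary random numbers included. Two Bernoulli laws with means in $[1/8,7/8]$ at distance at most $a$ have Kullback–Leibler divergence at most $10a^2$. By the chain rule,
$$
\frac1M\sum_k\mathrm{KL}({\Pr}_\theta,{\Pr}_{\theta^k})\le10a^2h^D\big(4na+6\sqrt{nR_n}\big)\le100c_0^2\le\frac12 .
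$$
By the inequalities of Pinsker and Jensen, the corresponding total variation distances average at most $1/2$.

On the box $\{|x|\le a/2,\ |y-y_k|\le h/4\}$, of volume $a(h/2)^D$, we have $\theta_kq_\theta\ge a/4$. Consider any data-dependent, possibly stochastic, TR. At each point of the box, its probabilities of choosing the wrong treatment under $\theta$ and under $\theta^k$ add up to at least $1-\mathrm{TV}(\Pr_\theta,\Pr_{\theta^k})$. Integrating over the boxes and averaging over $\theta$, its expected shortfall is at least $ca^2$.

Applying this to each $g_i$ gives
$$
R_n\ge cna^2\ge cn\min\big\{n^{-2s/(3s+D)},(nR_n)^{-s/(2s+D)}\big\}.
$$
Whichever term attains the minimum, $R_n\ge cn^\kappa$. This proves (i), and it implies $a^2\ge c(nR_n)^{-s/(2s+D)}$. Applying the same bound to $\hat r$ proves (ii).

*Part (iii).* Take the covariate density $1+\frac12\sin(x/a)$, and mean rewards $1/2$ and $1/2+q_\theta$ for treatments 0 and 1. The function $(x+u_\theta)_+-(x+u_\theta)\mathbf 1\{x\ge0\}$ vanishes for $|x|>a$. For $|x|\le a$, $u_\theta$ does not depend on $x$. Moreover, for a constant $t$,
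$$
\int_{-t}^0(x+t)\Big(1+\tfrac12\sin\frac xa\Big)dx=\frac{t^2}2-\frac{at}2+\frac{a^2}2\sin\frac ta .
$$
Hence $\psi_0=\frac12+P(q_\theta)_+$ is a constant plus $\sum_kH(\theta_k)$, where
$$
H(t)=\text{(a polynomial of degree at most 2)}+\tfrac14a^2h^D\int\sin\big(t\phi_2(y)\big)\,dy .
$$
Changing one $\theta_k$ changes $\psi_0$ by at most $Cah^d$.

Use the priors $\Pi_0,\Pi_1$ of Lemma B.4, with $K\ge3$ odd. The binomial formula gives, for $0\le b\le1$,
$$
\int\sin(bt)\,d(\Pi_0-\Pi_1)(t)=2(-1)^{(K-1)/2}\sin^K\!\Big(\frac b{2K}\Big)\cos\Big(\frac{b(K-1)}{2K}\Big).
$$
This has constant sign and is nonzero for $b=1$. The two prior means of $\psi_0$ therefore differ by $c_Ka^2$, with $c_K>0$. The prior standard deviations are at most $Cah^d\sqrt M=Cah^{(d+1)/2}$, which is $o(a^2)$ because $s\le d/2$.

Choose $1/h\equiv\lceil n^{t_0}\rceil$ with $1/(2s+d)<t_0<u/(2s)$. Then $n^{-u}=o(a^2)$, and $M(nh^da^2)^{K/2}\to0$ for a large enough fixed $K$. Lemma B.4 yields (4.2). $\square$

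### A.5. Proof of Theorem 4.3

Let $\mathcal W\equiv\{1,2,\dots\}$. Let $\mathcal F$ be the union of two classes.

- The first consists of the functions $f^k\equiv-\frac14+\frac12\mathbf 1_{\{k\}}$, $k\ge0$, so that $f^0\equiv-\frac14$. For any $\mu$, at most $\epsilon^{-2}$ of them are farther than $\epsilon$ from $f^0$ in $L^2(\mu)$.
- The second consists of all $f$ with $|f(k)|\le k^{-1/\rho}$ for all $k$. Its sup-norm entropy is at most $\sum_{k\le\epsilon^{-\rho}}\log(2k^{-1/\rho}/\epsilon)=O(\epsilon^{-\rho})$.

So the entropy bound in A2 holds for large $L$. Rewards are Bernoulli with means $1/2$ and $1/2+q_0$.

*Part (i).* This is a familiar needle-in-a-haystack argument; compare [11]. Let $P$ be uniform on $\{1,\dots,M\}$, with $M\equiv\lceil\sqrt n\rceil$. Assumption A3 holds if $L\ge4^\gamma$.

Suppose that $\mathscr R_n\le M/8$ under $f^0$. Then treatment 1 is given at most $M/2$ times in expectation. So there is $k\in\{1,\dots,M\}$ such that, with probability at least $1/2$, no patient with $W_i=k$ receives it. This event has the same probability under $f^k$. With probability tending to one, at least $n/(2M)$ patients have $W_i=k$. Hence $\mathscr R_n\ge c\sqrt n$ under $f^k$.

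*Part (ii).* Let $a\equiv n^{-t_0}$ with $1/(2+\gamma+\rho)<t_0<u/(1+\gamma)$, and let $M\equiv\lfloor a^{-\rho}\rfloor-1$. Spread the mass $\mu\equiv(a/2K)^\gamma$ uniformly over $\{2,\dots,M+1\}$, and put the rest at 1. Set $q_\theta(1)\equiv1/4$ and $q_\theta(k+1)\equiv a\theta_k$ for $1\le k\le M$, with $q_\theta\equiv0$ elsewhere.

On the supports of the priors of Lemma B.4, $|\theta_k|\ge1/(2K)$. Thus A1–A3 hold for large $n$. Up to a constant, $\psi_0=a\mu M^{-1}\sum_k(\theta_k)_+$. Its prior means differ by $a\mu2^{-K}/K$, and its prior standard deviations are at most $a\mu/\sqrt M$. Also $n^{-u}=o(a\mu)$.

Finally, $n(\mu/M)a^2\le Cna^{2+\gamma+\rho}$ decreases polynomially. Lemma B.4 therefore applies for a large enough fixed $K$. $\square$

## Appendix B: Technical lemmas

**Lemma B.1.** *Assume A2. Fix a measurable set $S$, a threshold $b\in[1/T,1]$ and a stage size $m\le T$. The tournament winner $\hat f$ satisfies*
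$$
E\,P\big(S\cap\{|\hat f-q_0|>b\}\big)\le Cb^{-2-\rho}\lambda^2/m .
$$

*Proof.* We first bound the size of the nets. Suppose that $\mathcal F$ shatters $k$ points at scale $t$: there are levels such that each sign pattern is realized by a function lying at least $t$ above or below them. By the Varshamov–Gilbert bound, at least $e^{k/8}$ patterns differ pairwise in more than $k/4$ places. The corresponding functions are more than $t$ apart in $L^2$ of the uniform law on these points. So A2 gives $k\le Ct^{-\rho}$.

We use the following consequence of [1, Lemma 3.5], in which $c,C$ are universal. If a $[-1,1]$-valued class shatters at most $k$ points at scale $c\epsilon$, then on any $N$ points it has a maximum-norm $\epsilon$-net of log-cardinality at most $C(1+k)\log^2(2N/\epsilon)$. Centers can be moved into $\mathcal F'$ by doubling the radius. With $\epsilon=b/9$, the smallest $\epsilon$-nets on at most $2m$ points thus have log-cardinality at most $\mathsf H\equiv Cb^{-\rho}\lambda^2$.

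*Error at the sample points.* Condition on the covariates, and let $f^*\in\mathcal N$ be within $\epsilon$ of $q_0$ at all of them. Then
$$
\mathsf t(f^*,f')\le\sum_{i\in I(f^*,f')}\big[\pm(\Gamma_i-q_0(W_i))-\epsilon\big],
$$
with fixed signs. Hoeffding's lemma gives $E\exp(2\epsilon\,\mathsf t(f^*,f'))\le1$. Hence $\mathsf t^*\equiv\max_{f'}\mathsf t(f^*,f')$ has mean at most $\mathsf H/(2\epsilon)$. By the definitions of $\mathsf t$ and $\hat f$,
$$
2\epsilon\,|I(\hat f,f^*)|\le\mathsf t(\hat f,f^*)+\mathsf t(f^*,\hat f)\le2\mathsf t^* .
$$
Write $\mathbf 1_{f,t}$ for the indicator of $S\cap\{|f-q_0|>t\epsilon\}$. We have shown that
$$
E\sum_i\mathbf 1_{\hat f,7}(W_i)\le\mathsf H/(2\epsilon^2).
$$

*Error in the population.* We symmetrize as in [4]. Let $W'_1,\dots,W'_m$ be an independent copy of the covariates. Then
$$
E\sup_{f\in\mathcal F'}\Big[mP\mathbf 1_{f,9}-2\sum_i\mathbf 1_{f,7}(W_i)\Big]\le E\sup_{f\in\mathcal F'}\sum_i\big[\mathbf 1_{f,9}(W_i')-2\cdot\mathbf 1_{f,7}(W_i)\big].
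$$
Condition on the $2m$ points, fix an $\epsilon$-net on them, and swap each pair independently with probability $1/2$. The supremum on the right is at most the maximum over the net of $\sum_i[\mathbf 1_{f,8}(W'_i)-2\cdot\mathbf 1_{f,8}(W_i)]$.

Each summand is $0$, or $-1$, or uniform on $\{1,-2\}$. Since $(e^{1/3}+e^{-2/3})/2\le1$, the maximum has mean at most $3\mathsf H$. Altogether, $m\,E\,P\mathbf 1_{\hat f,9}\le\mathsf H/\epsilon^2+3\mathsf H$. $\square$

**Lemma B.2.** *Under A4 and A5, $P(B\cap\{|q_0|\le t\})\le Ct\eta^D$ for every $t>0$ and every axis-parallel cube $B$ of side $\eta\le1$.*

*Proof.* This is trivial if $t>1/(2L)$. Otherwise, cover $\mathcal W$ by a bounded number of cubes of small fixed side. Consider one that meets $\{|q_0|\le1/(2L)\}$. By A5 and the uniform continuity of $\nabla q_0$, one partial derivative has constant sign and absolute value at least $c$ on it. Integrate first along that coordinate. $\square$

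The next lemma shows that local polynomial regression remains stable on a thin, curved neighborhood of the decision boundary.

**Lemma B.3.** *Assume A4 and A5, and let $T$ be large. Suppose that $\lambda\eta^s\le b\le\eta/\lambda$, $m\le T$ and $mb\eta^D\ge\lambda^2$. Let $S$ be a fixed measurable set, with either $S=\mathcal W$ or*
$$
\{|q_0|\le b\}\subset S\subset\{|q_0|\le4b\}.
$$
*Let $f$ be the local fit on $S$ with bandwidth $\eta$, computed from $m$ independent pairs $(W_i,\Gamma_i)$.*

(i) *On an event determined by the covariates, of probability at least $1-T^{-2}$, we have $f=q_0+\beta+\zeta$ on $S$. Here $\beta$ is determined by the covariates and $|\beta|\le C\eta^s$. Given the covariates, $\zeta(w)$ is centered, has variance at most $C/(mb\eta^D)$, and is independent of $\zeta(w')$ if $|w-w'|>4\eta$.*

(ii) *If moreover $mb\eta^{2s+D}\ge\lambda^2$, then $\sup_S|f-q_0|\le C\eta^s$ with probability at least $1-2T^{-2}$.*

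*Proof.* The hypotheses imply $\eta\le\lambda^{-2/(s-1)}$, and there are at most $CT$ cells. Fix a cell $B$ that meets $S$, and put $\Omega\equiv B^+\cap S$. We first show that
$$
P(\Omega)\ge cb\eta^D,\qquad\sup_\Omega p^2\le C\,E\big(p(W)^2\,\big|\,W\in\Omega\big)\tag{B.1}
$$
for every polynomial $p$ of degree less than $s$. If $S=\mathcal W$, then $\Omega$ is a box with sides between $\eta$ and $3\eta$, and (B.1) follows from the equivalence of norms in finite dimension.

Otherwise pick $w^*\in B\cap S$. By A5, after relabeling the coordinates, $w^*=(w_1^*,y^*)$ satisfies $c\le w_1^*\le1-c$, and $|\partial_1q_0|\ge c$ on a neighborhood of $w^*$ of fixed size. For $y\in[0,1]^D$ with $|y-y^*|\le2\eta$, the implicit function theorem gives a root $\varphi(y)$ of $q_0(\cdot,y)$ in this neighborhood. It satisfies
$$
|\varphi(y)-w_1^*|\le C(b+|y-y^*|),\qquad c\,|w_1-\varphi(y)|\le|q_0(w_1,y)|\le C\,|w_1-\varphi(y)|
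$$
there, and its $s$-Hölder norm is at most $C$. Its Taylor polynomial $\tilde\varphi$ at $y^*$, of degree less than $s$, therefore satisfies $|\varphi-\tilde\varphi|\le C\eta^s\le Cb/\lambda$.

Consider the volume-preserving map $\Theta(x,y)\equiv(x+\tilde\varphi(y),y)$ and the boxes
$$
\Omega_-\equiv[-c_1b,c_1b]\times U,\qquad\Omega_+\equiv[-Cb,Cb]\times\big(y^*+[-2\eta,2\eta]^D\big),
$$
where $U\subset[0,1]^D$ is a cube of side $c_1\eta$ containing $y^*$. For a small constant $c_1$, the preceding bounds and $b\le\eta/\lambda$ give
$$
\Theta(\Omega_-)\subset\Omega\subset\Theta(\Omega_+).
$$
Both boxes have volume of order $b\eta^D$, and $\Omega_+$ lies in a fixed dilate of $\Omega_-$ about its center. Since $p\circ\Theta$ is a polynomial of degree at most $s^2$, the equivalence of norms yields (B.1).

By (B.1), the polynomials of degree less than $s$ have a basis $\mathbf p$ that is orthonormal for the law of $W$ given $W\in\Omega$ and bounded by $C$ on $\Omega$. Let $N$ be the number of covariates in $\Omega$, and let $\mathbf G\equiv N^{-1}\sum_{W_i\in\Omega}\mathbf p(W_i)\mathbf p(W_i)^\top$. By the inequalities of Chernoff and Hoeffding, outside an event of probability at most $Ce^{-c\lambda^2}$, we have $N\ge cmb\eta^D$ and all eigenvalues of $\mathbf G$ exceed $1/2$. Then, for $w\in B\cap S$,
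$$
f(w)=\sum_{W_i\in\Omega}\alpha_i(w)\Gamma_i,\qquad\alpha_i(w)\equiv N^{-1}\mathbf p(w)^\top\mathbf G^{-1}\mathbf p(W_i),\qquad|\alpha_i(w)|\le C/N .
$$
These weights reproduce polynomials of degree less than $s$, and $q_0$ is within $C\eta^s$ of such a polynomial on $B^+$. With $\zeta\equiv\sum\alpha_i(\Gamma_i-q_0(W_i))$, a union bound over the cells proves (i).

Finally, $\sup_{B\cap S}|\zeta|\le C\,|N^{-1}\sum\mathbf p(W_i)(\Gamma_i-q_0(W_i))|$. By Hoeffding's inequality, this exceeds $C\eta^s$ with conditional probability at most $Ce^{-cN\eta^{2s}}\le Ce^{-c\lambda^2}$. Another union bound proves (ii). $\square$

The last lemma is a version of the moment-matching argument of [16]. For an odd $K\ge3$, let $\Pi_0$ (resp., $\Pi_1$) give mass $2^{1-K}\binom Kj$ to $(1-2j)/(2K)$ for each even (resp., odd) $j\in\{0,\dots,K\}$. These probability measures on $[-1,1]$ share their moments of order less than $K$.

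**Lemma B.4.** *For each $n$, fix a covariate law and disjoint sets $B_1,\dots,B_M$ of probability at most $v$. Fix also a function $q^\circ$ with $|q^\circ|\le1/4$, and functions $u_k$ vanishing outside $B_k$ with $|u_k|\le a\le1/8$. Under $\theta$, let the rewards be Bernoulli, with mean $1/2$ for treatment 0 and $1/2+q^\circ+\sum_k\theta_ku_k$ for treatment 1.*

*Suppose that $M(nva^2)^{K/2}\to0$. Suppose also that the means of $\psi_0$ under $\Pi_0^{\otimes M}$ and $\Pi_1^{\otimes M}$ differ by $d_n>0$, and that its standard deviations are $o(d_n)$. Then, for every design and estimator,*
$$
\liminf_n\ \max_\theta\ {\Pr}_\theta\big(|\hat\psi_n-\psi_0|>d_n/4\big)\ge1/2,
$$
*where $\theta$ ranges over the supports of the two priors.*

*Proof.* Any trial can be simulated from the i.i.d. pairs $(W_i,Y_i(1))$ and independent random numbers. It suffices to compare the two mixture laws of these pairs.

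Given the covariates, each mixture is a product over the sets $B_k$. In $B_k$, the likelihood ratio with respect to $\theta_k=0$ is $\prod_{W_i\in B_k}(1+\theta_kz_i)$. Under $\theta_k=0$, the $z_i$ are independent and centered, with $Ez_i^2\le6a^2$.

Expand the product. The terms of degree less than $K$ cancel between the two priors, and distinct products of the $z_i$ are orthogonal. If $B_k$ contains $N_k$ covariates, the conditional total variation distance in $B_k$ is thus at most
$$
\Big(\sum_{j\ge K}\binom{N_k}j(6a^2)^j\Big)^{1/2}.
$$
Since $E\binom{N_k}j\le(nv)^j/j!$,  its mean is at most $2(6nva^2)^{K/2}$ for large $n$. Summing over $k$, the total variation distance between the mixtures tends to zero.

Now test one prior against the other by selecting the prior mean of $\psi_0$ nearer to $\hat\psi_n$. The two error probabilities add up to at least $1-o(1)$. By Chebyshev's inequality, each is at most $\max_\theta\Pr_\theta(|\hat\psi_n-\psi_0|>d_n/4)+o(1)$. $\square$
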